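# Smaller Certificates for the Emptiness of Timed Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wimmer, Herbreteau and van de Pol certify the emptiness of a diagonal-free timed Büchi automaton without Zeno runs by a set of zones with a topological numbering. We extend their certificates by case splits and one auxiliary clock. The new certificates are still checked locally in polynomial time. They are sound and complete for all diagonal-free automata, with or without Zeno runs.

For an empty automaton with states $Q$, $n$ clocks and constants up to $M\ge2$, we need $|Q|(nM)^{O(n)}$ zones. The original certificates can need $M^{\Omega(n^2)}$ zones when $|Q|\le n^2\le M$. Our main result is that $(|Q|m)^{2^{O(n)}}$ zones also suffice, where $m\ge 2$ bounds *either* all lower-bound constants *or* all upper-bound constants. The original certificates admit no bound in these parameters. Both of our exponents are optimal for the new format, up to the hidden constants. It follows that, for a fixed number of clocks, emptiness is decidable in time polynomial in $m$ and the size of the automaton.

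## 1 Introduction

A model checker proves a liveness property of a real-time system by showing that a timed Büchi automaton (TBA) is empty. Since this answer comes without a counterexample, it is hard to confirm. A certificate lets a small independent program confirm it, at a cost that depends on the size of the certificate.

Wimmer, Herbreteau and van de Pol [20] introduced such certificates for TBA. Their main theorem states that a finite invariant with a topological numbering excludes accepting runs. We call the resulting certificates *numbered*. Two features can force them to be large. The number must drop at every accepting step, so a loop that ends at a timeout is unrolled completely. Moreover, each successor of a zone must be covered by a single zone.

We remove both restrictions and determine how much is gained. The certifier still needs only the usual operations on difference bound matrices (DBMs).

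### 1.1 Related Work

The standard emptiness algorithms explore a zone graph with restricted subsumption [10,15]; see the survey [4], and [1] for a later extension to generalized timed automata. Emptiness remains PSPACE-complete when a subsumption graph for reachability is given [10]. Zeno runs are handled by an additional clock [19] or by an analysis of the zone graph [9,12].

*Certification.* The closest work is [20], which builds on the unreachability certificates of [21]. Our proof rule combines it with familiar ideas. Proving liveness from the progress of time appears in the rules of Kesten, Manna and Pnueli [13]. Counting accepting visits is $k$-liveness [7], and Cimatti et al. [6] count only visits that are far enough apart in time. Our first size bound comes from the region graph [2]. To our knowledge, the second bound and the two multi-clock lower bounds are new.

*Large constants.* Reachability with two clocks and binary constants is PSPACE-complete [8]. Bozzelli and La Torre [5] shorten and pump runs to obtain thresholds for parametric lower or upper bounds. Their description of the admissible parameter values is doubly exponential in the number of parameters. We also shorten and pump runs, but our threshold does not depend on how many large constants occur. The induction behind it follows Rackoff [17] and uses the count of thin vectors by Künnemann et al. [14]. The matching lower bound uses repeated squaring, as Lipton's does [16].

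*Contributions.* All results concern diagonal-free TBA.

- We generalize the main theorem of [20] and derive *deadline certificates*. They need no assumption on Zeno runs, and they include the numbered certificates for zone inclusion and for LU-subsumption (Theorems 1 and 2).
- Every empty TBA has a deadline certificate with $|Q|(nM)^{O(n)}$ nodes, and one with $(|Q|m)^{2^{O(n)}}$ nodes (Theorems 3 and 4). The second bound rests on a cut-off for constants.
- Numbered certificates satisfy neither bound, whichever time-abstract simulation they use. Neither exponent can be improved for deadline certificates beyond the hidden constants (Theorem 5).

Our results are mathematical. Unlike [20], we provide no mechanized proof and no experiments.

## 2 Timed Automata and Numbered Certificates

This section fixes notation and recalls the certificates that we improve on.

### 2.1 The Emptiness Problem

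A TBA $A=(Q,q_0,F,T,X)$ has states $Q$, an initial state $q_0$, accepting states $F$, transitions $T$, and a set $X$ of $n\ge1$ clocks. A transition $t=(q,g,R,q')$ resets the clocks in $R$. Its guard $g$ is a conjunction of *lower bounds* $x>c$, $x\ge c$ and *upper bounds* $x<c$, $x\le c$, with $c\in\mathbb N$. An equality counts as one bound of each kind. We omit state invariants, which can be moved into the guards without changing the steps below.

For a valuation $v\in\mathbb R_{\ge0}^X$, let $v[R]$ be $v$ with the clocks of $R$ set to zero. There is a step $(q,v)\to_{\delta,t}(q',(v+\delta)[R])$ if $\delta\ge0$ and $v+\delta\models g$. Runs start in $(q_0,\mathbf 0)$ unless stated otherwise. The automaton is *empty* if no run visits $F$ infinitely often and has unbounded duration.

Let $L$ and $U$ be the largest constants in lower and upper bounds respectively, or $0$ if there are none. Throughout,
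$$M=\max(L,U,2),\qquad m=\max(\min(L,U),2).$$

The *shape* of a valuation records which clocks are integral and how the fractional parts are ordered. There are at most $(k+1)^k$ shapes on $k$ clocks. Hence the number of regions [2] for $k$ clocks and maximal constant $c$ is at most
$$\rho(k,c)=\big((k+1)(c+2)\big)^k .$$

### 2.2 Zones and Subsumption

A *zone* is a set of valuations defined by integer bounds on clocks and clock differences. If $Z$ is a zone, so is the set $\mathrm{Post}_t(Z)$ of valuations reached from $Z$ by one step along $t$.

A *time-abstract simulation* is a quasi-order $\preceq$ on valuations with the following property. If $v\preceq v'$ and $(q,v)\to_{\delta,t}(q_1,v_1)$, then $(q,v')\to_{\delta',t}(q_1,v_1')$ for some $\delta'$ and some $v_1'\succeq v_1$. We write $\alpha(Z)=\{v\mid \exists v'\in Z.\ v\preceq v'\}$.

Equality is such a simulation, and it gives $\alpha(Z)=Z$. Another is the *LU-simulation* [3]. Let $L_x$ and $U_x$ be at least the constants in the lower and upper bounds on $x$. Then $v\preceq v'$ holds if, for every $x$,
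$$v'(x)<v(x)\Rightarrow L_x<v'(x),\qquad v'(x)>v(x)\Rightarrow U_x<v(x).$$
Both simulations allow $\delta'=\delta$. For both, $Z\subseteq\alpha(Z')$ is decidable with $O(n^2)$ operations on canonical DBMs [11].

**Definition 1 ([20]).** A *numbered certificate* for a time-abstract simulation is a finite set of nodes $(q,Z,i)$, with $Z$ a non-empty zone and $i$ an integer, such that:

1. Some node $(q_0,Z,i)$ has $\mathbf 0\in Z$.
2. For every node $(q,Z,i)$ and every transition $t$ from $q$ to $q'$ with $\mathrm{Post}_t(Z)\neq\emptyset$, some node $(q',Z',j)$ satisfies $\mathrm{Post}_t(Z)\subseteq\alpha(Z')$ and $j\le i$, with $j<i$ if $q\in F$.

*Example.* Let $E_U$ have a single state $q$, which is accepting, and a loop with guard $x\ge1\wedge y\le U$ that resets $x$. This automaton is empty, but it has a run with $U$ steps. The number drops at each of them, so every numbered certificate has at least $U+1$ nodes.

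## 3 Deadline Certificates for Büchi Emptiness

We first state the proof rule for abstract transition systems and then instantiate it with zones.

### 3.1 Deadlines on Abstract Transition Systems

Consider a set $S$ with steps $s\to_d s_1$ of duration $d\ge0$, a quasi-order $\preceq$, and an acceptance predicate $\phi$. As in [20], we assume that the system simulates itself and that $\phi$ is compatible with $\preceq$. That is, if $s\preceq s'$, then $\phi(s)$ implies $\phi(s')$, and every step $s\to_d s_1$ is matched by a step $s'\to_d s_1'$ with $s_1\preceq s_1'$.

We pair each state with a timer value $a\ge0$. Given a *deadline* $D\in\mathbb N$, write $(s,a)\preceq(s',a')$ if $s\preceq s'$ and either $a=a'$ or both values exceed $D$. A set $I\subseteq S\times\mathbb R_{\ge0}\times\mathbb N$ *covers $(s,a)$ at level $i$* if $(s,a)\preceq(s',a')$ for some $(s',a',i)\in I$.

**Definition 2.** The set $I$ is a *deadline invariant* if, for all $(s,a,i)\in I$ and all steps $s\to_d s_1$, one of the following holds.

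- *Keep:* $(s_1,a+d)$ is covered at a level $j\le i$, and $a+d\le D$ if $\phi(s)$.
- *Restart:* $(s_1,0)$ is covered at a level $j<i$.

A level may thus contain many accepting steps, provided that they occur before the deadline.

**Theorem 1.** *Suppose that a deadline invariant covers $(s_0,a_0)$. Then every state reachable from $s_0$ is covered with some timer value, and no Büchi run from $s_0$ has unbounded duration.*

This contains Theorem 3 of [20]. Given their finite invariant $I_0$ and numbering $f$, assign duration $1$ to all steps and take
$$I=\{(s,a,f(s)-\min\nolimits_{I_0} f)\mid s\in I_0,\ a\ge0\}.$$

### 3.2 A Certifier for Timed Automata

The timer becomes a fresh clock $z$, which $A$ neither tests nor resets. The operator $\alpha$ is either the identity or comes from the LU-simulation with $L_z=U_z=D$.

**Definition 3.** A *deadline certificate* consists of:

- a deadline $D$;
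- a finite set of nodes $(q,Z,i)$, with $Z$ a non-empty zone over $X\cup\{z\}$ and $i\in\mathbb N$;
- for each node $(q,Z,i)$ and each transition $t$ leaving $q$, a binary decision tree.

An inner vertex of a tree tests one bound on a clock or a clock difference. The tree therefore splits $\mathrm{Post}_t(Z)$ into zones, called *pieces*. Each leaf names a target node and a mode, keep or restart. The certificate is *valid* if Algorithm 1 accepts it.

**Algorithm 1.** Certifier for deadline certificates.

```
if no node (q0, Z, i) has 0 ∈ Z then reject
for all nodes (q, Z, i) and all transitions t from q to some q' do
  for all non-empty pieces P of Post_t(Z) do
    let (q'', Z', j) be the target of P
    if q'' ≠ q' then reject
    if the mode of P is keep then
      if j > i or P ⊈ α(Z') then reject
      if q ∈ F and P does not imply z ≤ D then reject
    else
      if j ≥ i or P[{z}] ⊈ α(Z') then reject
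accept
```

**Theorem 2.** *Algorithm 1 runs in time polynomial in the sizes of $A$ and the certificate. If it accepts, then $A$ is empty. Every numbered certificate for equality or for the LU-simulation yields a valid deadline certificate with equally many nodes and no splits.*

For $E_U$, take $D=U$ and the single node $(q,\ z\le y,\ 0)$. Its successor satisfies $z\le y\le U$, so this certificate is valid.

## 4 Constructing Small Certificates

We give two constructions. Each bounds the decision trees as well as the number of nodes.

### 4.1 Certificates From Regions

Following [19], let $A^+$ be $A$ with the clock $z$ and an additional copy of each transition that leaves $F$. The copy, called a *tick*, also requires $z\ge1$ and resets $z$.

**Proposition 1.** *Let $c\ge1$ bound the constants of $A$. If $A$ is empty, then no reachable cycle of the region graph of $A^+$ contains a tick, and every run of $A^+$ has at most $|Q|\rho(n+1,c)$ ticks. Otherwise $A^+$ has finite runs with arbitrarily many ticks.*

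Case splits allow us to use regions as nodes, which gives completeness.

**Theorem 3.** *Every empty TBA has a valid deadline certificate with at most $|Q|\rho(n+1,M)=|Q|(nM)^{O(n)}$ nodes and at most $\rho(n+1,M)$ leaves per tree. It uses plain zone inclusion.*

### 4.2 A Cut-Off for Constants

We now eliminate the larger of $L$ and $U$ from the bound. In this section a finite run may end in a delay, and delays may be split. So a run has a configuration at every instant of its duration.

Write $v\equiv w$ if $v$ and $w$ have the same shape and the same integer parts. The classes of $\equiv$ are called *cells*. Write $v\sqsubseteq w$ if $v$ and $w$ have the same shape and, for every clock $x$,
$$\lfloor v(x)\rfloor=\lfloor w(x)\rfloor\quad\text{or}\quad m<\lfloor v(x)\rfloor<\lfloor w(x)\rfloor .$$
This is a quasi-order. It is a simulation in one direction if $L\le m$, and in the other direction if $U\le m$.

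**Proposition 2.** *Consider any timed automaton, and let $v\sqsubseteq w$.*

1. *If its lower-bound constants are at most $m$, every finite run from $(q,w)$ can be replayed from $(q,v)$.*
2. *If its upper-bound constants are at most $m$, every finite run from $(q,v)$ can be replayed from $(q,w)$. Any lower bound that holds at a transition of the original run, whatever its constant, also holds there in the replay.*

*In both cases the two runs take the same transitions, their corresponding valuations remain related by $\sqsubseteq$, and their durations have the same integer part.*

The key fact is that a $\sqsubseteq$-increasing pair appears within a time that depends neither on the guards nor on the starting valuation. Define
$$B(s,k)=\big(2^{k+1}\,k!\;s\,\rho(k,m)\big)^{2^k}.$$

**Proposition 3.** *Take a run, from any configuration, of an automaton with at most $s$ states and with $k$ clocks. Sample $B(s,k)+1$ of its configurations at intervals of one time unit. Then some sample $(q,v)$ and some later sample $(q,w)$ satisfy $v\sqsubseteq w$.*

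If $L\le m$, the part of the run between these samples can be removed. If $U\le m$, it can be repeated. Put
$$B=B(3^n|Q|,\,n+1),\qquad C=2B+2=(|Q|m)^{2^{O(n)}},$$
and let $A_C$ be $A$ with every constant $c$ replaced by $\min(c,C)$. We can now state the main theorem.

**Theorem 4.** *For every diagonal-free TBA $A$, the following are equivalent.*

1. *$A$ is empty.*
2. *$A_C$ is empty.*
3. *$A$ has a valid deadline certificate, using plain zone inclusion, in which the number of nodes and the number of leaves of each tree are at most $(|Q|m)^{2^{O(n)}}$.*

*Apart from $M$, all integers in this certificate obey the same bound.*

**Corollary 1.** *Fix the number of clocks. Then emptiness of a diagonal-free TBA with binary constants is decidable in time polynomial in its size and in the value $m$. Empty automata have deadline certificates of size polynomial in the same quantities.*

In particular, for a fixed number of clocks, the problem is in polynomial time once either kind of bound is written in unary. With both kinds in binary, it is PSPACE-hard for two clocks [8].

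## 5 Comparing the Two Formats

We now bound the number of nodes from below. The automata used here have no infinite runs, so they meet the non-Zenoness assumption of [20]. The bounds for numbered certificates hold for every time-abstract simulation.

**Theorem 5.**

1. *For every $U$, there is an empty TBA with one state, two clocks and $m=2$ whose numbered certificates have at least $U+1$ nodes. It has a valid deadline certificate with one node.*
2. *For all $k,W\ge1$, there is an empty TBA with $3k+1$ clocks, $k^2+3k+4$ states, $O(k^2W)$ transitions and constants at most $6kW$ with the following property. Its numbered certificates have at least $(W+1)^{k^2}$ nodes, and its valid deadline certificates have at least $(W+1)^k$ nodes.*
3. *For all $k\ge1$ and $p\ge2$, there is an empty TBA with $4k+1$ clocks, at most $2p(k+1)+1$ states and $m=2$ whose valid deadline certificates have at least $2p^{2^k}$ nodes.*

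For $p>k$, the last bound is at least $(|Q|m)^{2^k/5}$. The automata in part 3 have many transitions. They show that Theorem 4 is optimal as a function of $|Q|$, $m$ and $n$, but not as a function of the total input size.

**Corollary 2.** *Let $n\ge4$ and $M\ge n^2$. Consider the empty diagonal-free TBA without Zeno runs that have at most $n$ clocks, at most $M$ states, and constants at most $M$. In the worst case, a smallest numbered certificate has $M^{\Theta(n^2)}$ nodes, and a smallest valid deadline certificate has $M^{\Theta(n)}$ nodes.*

| Parameters | Numbered [20] | Deadline |
|---|---|---|
| $n$ and $M$, as in Corollary 2 | $M^{\Theta(n^2)}$ | $M^{\Theta(n)}$ |
| $\lvert Q\rvert$, $n$ and $m$ | unbounded | $(\lvert Q\rvert m)^{2^{\Theta(n)}}$ |

**Table 1.** Worst-case number of nodes in a smallest certificate.

## 6 Conclusion

Case splits and one auxiliary clock lower the worst-case exponent of emptiness certificates from quadratic to linear in the number of clocks, in the range of Corollary 2. They also allow a number of nodes that is independent of the larger of $L$ and $U$. Checking remains local and uses standard DBM operations.

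Several questions remain. First, our constructions enumerate regions or cells, and the cut-off is large. A practical tool would have to find deadlines during zone exploration. Second, one could extend the verified certifier of [20] to Algorithm 1. This needs only Theorems 1 and 2, since soundness does not depend on the cut-off. Finally, we do not know whether Theorem 5(3) also holds for automata with few transitions.

## References

1. S. Akshay, P. Gastin, R. Govind, B. Srivathsan. MITL model checking via generalized timed automata and a new liveness algorithm. CONCUR 2024.
2. R. Alur, D. Dill. A theory of timed automata. Theor. Comput. Sci. 126, 1994.
3. G. Behrmann, P. Bouyer, K. Larsen, R. Pelánek. Lower and upper bounds in zone-based abstractions of timed automata. STTT 8, 2006.
4. P. Bouyer, P. Gastin, F. Herbreteau, O. Sankur, B. Srivathsan. Zone-based verification of timed automata: extrapolations, simulations and what next? FORMATS 2022.
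5. L. Bozzelli, S. La Torre. Decision problems for lower/upper bound parametric timed automata. Formal Methods Syst. Des. 35, 2009.
6. A. Cimatti, A. Griggio, S. Mover, S. Tonetta. Verifying LTL properties of hybrid systems with K-liveness. CAV 2014.
7. K. Claessen, N. Sörensson. A liveness checking algorithm that counts. FMCAD 2012.
8. J. Fearnley, M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. Inf. Comput. 243, 2015.
9. F. Herbreteau, B. Srivathsan. Coarse abstractions make Zeno behaviours difficult to detect. LMCS 9(1), 2013.
10. F. Herbreteau, B. Srivathsan, T.-T. Tran, I. Walukiewicz. Why liveness for timed automata is hard, and what we can do about it. FSTTCS 2016.
11. F. Herbreteau, B. Srivathsan, I. Walukiewicz. Better abstractions for timed automata. Inf. Comput. 251, 2016.
12. F. Herbreteau, B. Srivathsan, I. Walukiewicz. Efficient emptiness check for timed Büchi automata. Formal Methods Syst. Des. 40, 2012.
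13. Y. Kesten, Z. Manna, A. Pnueli. Verification of clocked and hybrid systems. Acta Inform. 36, 2000.
14. M. Künnemann, F. Mazowiecki, L. Schütze, H. Sinclair-Banks, K. Węgrzycki. Coverability in VASS revisited: improving Rackoff's bound to obtain conditional optimality. ICALP 2023.
15. A. Laarman, M. Olesen, A. Dalsgaard, K. Larsen, J. van de Pol. Multi-core emptiness checking of timed Büchi automata using inclusion abstraction. CAV 2013.
16. R. Lipton. The reachability problem requires exponential space. Technical report, Yale University, 1976.
17. C. Rackoff. The covering and boundedness problems for vector addition systems. Theor. Comput. Sci. 6, 1978.
18. S. Tripakis. Checking timed Büchi automata emptiness on simulation graphs. ACM TOCL 10, 2009.
19. S. Tripakis, S. Yovine, A. Bouajjani. Checking timed Büchi automata emptiness efficiently. Formal Methods Syst. Des. 26, 2005.
20. S. Wimmer, F. Herbreteau, J. van de Pol. Certifying emptiness of timed Büchi automata. FORMATS 2020. arXiv:2007.04150.
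21. S. Wimmer, J. von Mutius. Verified certification of reachability checking for timed automata. TACAS 2020.

## Appendix

We prove the results in the order in which they were stated.

### Theorem 1: deadline invariants are sound

*Proof.* We first show that the alternatives of Definition 2 hold for every covered pair. Let $(s,a)\preceq(s',a')$ with $(s',a',i)\in I$, and let $s\to_d s_1$. Choose a matching step $s'\to_d s_1'$. Then $(s_1,a+d)\preceq(s_1',a'+d)$ and $(s_1,0)\preceq(s_1',0)$, so coverage transfers by transitivity. If the step from $s'$ is a keep step and $\phi(s)$ holds, then $\phi(s')$ holds and $a'+d\le D$. This forces $a=a'$, so $a+d\le D$.

Every run from $s_0$ can therefore be annotated with timer values and non-increasing levels at which its states are covered. Each restart lowers the level, so eventually only keep steps occur. If the duration is unbounded, the timer then exceeds $D$ from some point on. After that point no state is accepting. ∎

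### Theorem 2: the certifier is correct

*Proof.* Each $\mathrm{Post}_t(Z)$ is computed in polynomial time. An inner tree vertex costs two intersections with a single constraint. A leaf costs at most one reset, one bound check and one subsumption test. This gives the running time.

For soundness, apply Theorem 1 to the configurations of $A$, with the delay of a step as its duration. Order configurations with the same state by the chosen simulation. Let $I$ contain $((q,v),a,i)$ whenever $(v,a)\in Z$ for a node $(q,Z,i)$. With $L_z=U_z=D$, the LU-condition on $z$ says exactly that the two values are equal or both exceed $D$. So the tests of Algorithm 1 imply that $I$ is a deadline invariant covering $((q_0,\mathbf0),0)$.

Given a numbered certificate, leave $z$ unconstrained and shift the numbers into $\mathbb N$. Use restart where the number drops and keep elsewhere. Keep is then never used from an accepting state. ∎

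### Proposition 1: counting ticks

*Proof.* An edge of the region graph can be followed from every valuation of its source region [2]. A reachable cycle with a tick therefore gives a run with infinitely many ticks. Ticks leave accepting states and are at least one time unit apart, so $A$ is then non-empty. A run with more than $|Q|\rho(n+1,c)$ ticks has two ticks that end in the same vertex of the region graph, which yields such a cycle.

Conversely, along an accepting run of unbounded duration, take the tick whenever it is enabled. This happens infinitely often. ∎

### Theorem 3: certificates from regions

*Proof.* Let $D=1$. The nodes are the reachable vertices $(q,r)$ of the region graph of $A^+$ for the constant $M$. The level of a node is the largest number of ticks on a path that starts there. It is finite by Proposition 1.

Each tree first locates every clock relative to $0,\dots,M$, and then compares the fractional parts of the clocks that are at most $M$. After redundant tests are dropped, its leaves correspond to regions.

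Consider a non-empty piece $P=\mathrm{Post}_t(r)\cap r'$. If $q\in F$ and $z>1$ on $r'$, use restart, and point to the region containing $P[\{z\}]$. That node is reached by a tick, so its level is smaller. Otherwise use keep, and point to $r'$. The level does not increase, and $z\le1$ holds if $q\in F$. ∎

### Proposition 2: replaying runs

*Proof.* We use the standard properties of $\equiv$, which is region equivalence without a maximal constant [2]. It preserves all guards and is preserved by resets. If $v\equiv v^*$, then every delay from one of them is matched by a delay from the other with an equivalent result.

Now $v\sqsubseteq w$ means that $w=v^*+e$, where $v^*\equiv v$ and $e$ is a vector of natural numbers that vanishes on all clocks with $v(x)<m+1$. Matched delays preserve this decomposition with the same $e$. A reset preserves it after the corresponding entries of $e$ are set to zero.

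Since $v^*\le w$, all upper bounds pass from $w$ to $v$, and all lower bounds pass from $v$ to $w$. A bound with constant at most $m$ has the same truth value in both valuations, because $e(x)>0$ implies that both values of $x$ exceed $m$. Both replays follow by induction on the run.

To compare durations, add a clock that starts at zero in both valuations and is never reset. Its entry of $e$ remains zero, so its final values have the same integer part. ∎

### Proposition 3: increasing pairs appear early

*Proof.* The *type* of a sample $(q,v)$ consists of $q$, the shape of $v$, and the values $\min(\lfloor v(x)\rfloor,m+1)$. There are at most $N=s\rho(k,m)$ types. If two samples have the same type and $\lfloor v\rfloor\le\lfloor w\rfloor$ pointwise, then $v\sqsubseteq w$.

Call a block of consecutive samples *bad* if it contains no pair as in the statement. Put $P=2^{k+1}k!\,N$ and $h_r=P^{2^r}$. We show by induction on $r$ that a bad block during which at most $r$ distinct clocks are reset has at most $h_r$ samples. The case $r=k$ is the proposition.

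If $r=0$, all clocks increase. The types are therefore distinct, and there are at most $N\le h_0$ samples.

Let $r\ge1$, and let $Y$ be the set of clocks reset during the block. We may assume $|Y|=r$. Call a sample *late* if at least $h_{r-1}$ samples of the block precede it.

Fix a late sample and some $j<r$. The $h_j+1$ samples ending with it form a bad block of duration $h_j$. By induction, at least $j+1$ clocks are reset during this block. So at least $j+1$ clocks of $Y$ have value at most $h_j$ in the late sample. Sorting the clocks of $Y$ by value, we see that their vector of integer parts at late samples takes at most
$$r!\prod_{j<r}(h_j+1)\ \le\ k!\,2^kP^{2^r-1}$$
values.

Clocks outside $Y$ only increase. Hence two late samples with the same type and the same vector would contradict badness. The length of the block is therefore at most
$$h_{r-1}+N\,k!\,2^kP^{2^r-1}\ \le\ (1+P/2)\,P^{2^r-1}\ \le\ h_r .$$
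This completes the induction. ∎

### Theorem 4: the cut-off

*Proof.* Theorem 2 gives (3)⇒(1). We prove (1)⇒(2)⇒(3) in each of the cases $U\le m$ and $L\le m$. Note that $C>m$.

**Case $U\le m$.** Only lower bounds are changed, so $A_C$ has weaker guards than $A$. Passing from $A_C$ to $A$ only shrinks the pieces, so a certificate for $A_C$ with plain inclusion is also valid for $A$. Thus Theorem 3 gives (2)⇒(3).

For (1)⇒(2), by Proposition 1 it suffices to turn each finite run of $(A_C)^+$ into a run of $A^+$ with at least as many ticks. A *violation* is an occurrence of a transition, together with a lower bound of its original guard that fails there. We remove the violations one by one.

Take a violation at the earliest transition that has one. Let it concern the clock $x$ and occur at time $\theta$. The modified bound holds, so $x\ge C>B$. Hence $x$ was not reset during the preceding $B$ time units.

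Sample the run before this transition at the times $\theta-B,\dots,\theta$. Proposition 3 gives a segment $\pi$ from $(q,v)$ to $(q,w)$ with $v\sqsubseteq w$. This segment lasts at least one time unit, does not reset $x$, and contains no violation.

By Proposition 2(2), $\pi$ can be replayed from any valuation that is $\sqsubseteq$-above $w$. The replay again ends above $w$, lasts at least one time unit, and contains no violation. Insert $M+1$ such replays after $\pi$, and then replay the rest of the run. No violation is created and no tick is lost. The chosen violation disappears, because now $x>M$ at that transition.

**Case $L\le m$.** Only upper bounds are changed, so $A_C$ has stronger guards than $A$. This gives (1)⇒(2). Assume now that $A_C$ is empty. We construct a certificate for $A$ in five steps.

*Step 1: recording resets.* Define an automaton $A^\#$ with the clocks of $A^+$ and with states $(q,\sigma)$, where $\sigma:X\to\{\text{new},\text{old},\text{dead}\}$. Initially all clocks are new.

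A transition of $A^+$ is available if its guard has no upper bound on a dead clock. The clocks of $X$ that it resets become new. If it is a tick, all statuses then advance simultaneously: new becomes old, old becomes dead, and dead stays dead. The ticks divide a run into *phases*.

*Step 2: short phases.* Put $K=|Q|\rho(n+1,C)$ and $G=(K+1)(B+1)$. We claim:

> (∗) If $A^\#$ reaches $(p,w)$ with exactly $k$ ticks, then $k\le K$. Moreover, it reaches some $(p,u)$ with exactly $k$ ticks, where $u\sqsubseteq w$ and all values of $u$ are below $G$.

Among the runs with $k$ ticks that end in some $(p,u)$ with $u\sqsubseteq w$, choose one whose duration has the least integer part.

Suppose that a phase lasts at least $B+1$. It then contains $B+1$ consecutive integer instants. Proposition 3 gives two of them, $\theta<\theta'$, with the same state and with valuations $v\sqsubseteq v'$. Delete the segment between them, and replay the rest from $v$ by Proposition 2(1). The new run has $k$ ticks and ends $\sqsubseteq$-below $u$. The integer part of its duration has dropped by $\theta'-\theta$, a contradiction.

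So all phases last less than $B+1$. The value of a clock of $X$ that is not dead is at most the combined duration of the current and the previous phase. It is therefore below $2B+2=C$. Upper bounds are tested only on such clocks, so the run projects to a run of $(A_C)^+$. Proposition 1 gives $k\le K$. The total duration is then below $G$, which proves (∗).

*Step 3: the nodes.* Write $v\le_m w$ if every clock $x$ satisfies $v(x)=w(x)$ or $m+1\le v(x)\le w(x)$. This relation is transitive, and it is preserved by equal delays and by resets. Since $L\le m$, every guard of $A^+$ that holds in $w$ also holds in $v$. For a cell $r$ over $X\cup\{z\}$ with all values below $G$, let
$$\uparrow r=\{w\mid\exists v\in r.\ v\le_m w\}.$$

This set is a zone with constants in $[-G,G]$. To see this, start from the canonical DBM of $r$, whose entries lie in that range. Closing a canonical DBM upwards in one clock $y$ deletes the upper bounds on $y$ and on all differences $y-x$. Indeed, the other constraints obtained by eliminating the old value of $y$ are already present or implied by canonicity. The result is canonical again. Doing this for each clock that is at least $m+1$ on $r$ gives $\uparrow r$.

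Let $D=M$. Whenever $A^\#$ reaches $((q,\sigma),u)$ with exactly $k$ ticks and all values of $u$ are below $G$, form the node $(q,Z,K-k)$ with
$$Z=\ \uparrow r\ \wedge\bigwedge_{\sigma(x)=\text{old}}x\ge z\ \wedge\bigwedge_{\sigma(x)=\text{dead}}x>M,$$
where $r$ is the cell of $u$. Discard the nodes with empty zones. At most $(K+1)\,3^n|Q|\,(G(n+2))^{n+1}$ nodes remain. The initial configuration gives a node containing $\mathbf 0$.

*Step 4: successors.* Take a node as above, a valuation $w\in Z$, and a step of $A$ along $t$ from $(q,w)$ to $(q',w_1)$ with delay $\delta$.

- If $q\in F$ and $w_1(z)>M$, choose restart. Let $\hat t$ be the tick copy of $t$, and put $w_2=w_1[\{z\}]$ and $k'=k+1$.
- Otherwise choose keep, and put $\hat t=t$, $w_2=w_1$ and $k'=k$.

This choice respects the deadline. We show that $w_2$ lies in a node with state $q'$ and level $K-k'$.

The valuation $w+\delta$ satisfies the guard of $\hat t$, and its dead clocks exceed $M$. So this guard has no upper bound on a dead clock. Hence $\hat t$ is available in $A^\#$ and leads to some $(q',\sigma')$.

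Choose $v\in r$ with $v\le_m w$. From $v$, the same delay and $\hat t$ lead to some $v_2\le_m w_2$. Since $u\equiv v$, a valuation equivalent to $v_2$ is reachable at $(q',\sigma')$ with $k'$ ticks. By (∗), $k'\le K$, and some $u'\sqsubseteq v_2$ with values below $G$ is reachable there with $k'$ ticks.

Let $r'$ be the cell of $u'$. The decomposition in the proof of Proposition 2 gives $u^*\in r'$ with $u^*\le_m v_2$. Therefore $w_2\in\ \uparrow r'$.

It remains to check the constraints for $\sigma'$. In a keep step, the clocks that are old or dead afterwards had the same status before and were not reset, so their constraints persist. After a restart we have $z=0$, so $x\ge z$ holds for all $x$. A clock that is dead afterwards was not reset, and it was dead or old before. In the first case it already exceeded $M$. In the second case $w_2(x)\ge w_1(z)>M$.

*Step 5: the trees.* Each tree tests $z\le M$ and then locates every clock and every clock difference relative to the integers $-G,\dots,G$. It has at most $2(4G+3)^{(n+2)^2}$ leaves.

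Within one piece, the mode, $k'$ and $\sigma'$ are constant. The valuations $w_2$ arising from the piece agree on all constraints with constants in $[-G,G]$. Hence they agree on membership in each $\uparrow r'$. By Step 4, all of them satisfy the constraints for $\sigma'$. So the target found for one point of the piece is a valid target for the whole piece.

Finally, $B$, $C$, $K$, $G$ and the bounds on nodes and leaves are all $(|Q|m)^{2^{O(n)}}$. ∎

### Corollary 1: a fixed number of clocks

*Proof.* For fixed $n$, the region graph of $(A_C)^+$ has size polynomial in $m$ and the size of $A$. By Theorem 4 and Proposition 1, it suffices to search this graph for a reachable cycle with a tick. The certificate of Theorem 4 has polynomially many trees of polynomial size, and $M$ is written in binary. ∎

### Theorem 5: lower bounds

Say that a node $(q,Z,i)$ *covers* $(q,v)$ if $v\in\alpha(Z)$, for some value of $z$ in the case of a deadline certificate. We use three facts.

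**(F1)** *A numbered or valid deadline certificate covers every configuration reached by a sequence of steps. No covered configuration starts an accepting run of unbounded duration.* For deadline certificates this is Theorem 1. For numbered certificates, apply Theorem 1 with all durations set to $1$, which permits any time-abstract simulation.

**(F2)** *In a numbered certificate, a single node covers all configurations reached by a given executable sequence of transitions.* By simulation and transitivity, $\mathrm{Post}_t(Z)\subseteq\alpha(Z')$ implies $\mathrm{Post}_t(\alpha(Z))\subseteq\alpha(Z')$. The claim follows by induction on the sequence.

**(F3)** *Zones are closed under pointwise maximum and minimum. For the LU-simulation, $\alpha(Z)$ is closed under pointwise minimum.*

For the first claim, a difference $x-y$ in $\max(u,v)$ or $\min(u,v)$ is at most its value in $u$ or its value in $v$. Here $x$ or $y$ may be the constant zero.

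For the second claim, it suffices to show for one clock that $a\preceq a'$ and $b\preceq b'$ imply $c\preceq c'$, where $c=\min(a,b)$ and $c'=\min(a',b')$. If $c'<c$, say $c'=a'$, then $a'<a$, so $L_x<c'$. If $c'>c$, say $c=a$, then $a'>a$, so $U_x<c$.

*Proof of part 1.* Take $E_U$. Both claims were shown in Sections 2.2 and 3.2. ∎

*Proof of part 2.* The clocks are $g$ and the list $a_1,\dots,a_k,b_1,\dots,b_k,e_1,\dots,e_k$. If $x$ is the $\ell$-th clock of this list, put $\theta(x)=\ell W$. Let $H=3kW$.

The automaton begins with a chain that resets the listed clocks in order. The clock $x$ is reset under the guard $\theta(x)-W\le g\le\theta(x)$. Write $\theta(x)-\varepsilon(x)$ for the time of this reset, so that $\varepsilon(x)\in[0,W]$.

Directly after the reset of $e_j$, the chain has $k$ further stages $i=1,\dots,k$. Stage $(i,j)$ has one transition for each $c\in\{0,\dots,W\}$, with guard
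$$e_j=0\ \wedge\ a_i\le\theta(e_j)-\theta(a_i)+c\ \wedge\ b_i\le\theta(e_j)-\theta(b_i)+W-c .$$
This transition can be taken exactly when
$$\varepsilon(a_i)-\varepsilon(e_j)\le c\quad\text{and}\quad\varepsilon(b_i)-\varepsilon(e_j)\le W-c.\tag{1}$$
A final transition with guard $g=H$ enters a state $q_*$. On entry, each listed clock $x$ has the value $H-\theta(x)+\varepsilon(x)\in[0,H]$.

The only accepting state is $f$. It has a loop with guard $g\ge1$ that resets $g$. For all $i,j$ and $c\in\{0,\dots,W-1\}$, a transition leads from $q_*$ to $f$ under the guard
$$e_j=H\ \wedge\ a_i\ge H+\theta(e_j)-\theta(a_i)+c+1\ \wedge\ b_i\ge H+\theta(e_j)-\theta(b_i)+W-c .$$
It can be taken, after a suitable delay, exactly when
$$\varepsilon(a_i)-\varepsilon(e_j)\ge c+1\quad\text{and}\quad\varepsilon(b_i)-\varepsilon(e_j)\ge W-c.\tag{2}$$
The two differences sum to at most $W$ in (1) and to at least $W+1$ in (2). So $f$ is unreachable, and the automaton is empty.

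Finally, for each listed clock $x$ and each $c\in\{0,\dots,H\}$, add a transition from $q_*$ to a sink state with guard $g=H\wedge x=c$. These transitions restrict the possible simulations. Let $u$ be an integral valuation reached on entering $q_*$, and let $u\preceq v$. Each sink transition enabled in $u$ must be possible from $v$, necessarily after the delay $H-v(g)$. Hence $u$ is a time successor of $v$.

Suppose that one node covers two such valuations $u$ and $u'$. Project its zone onto the clocks of the automaton and close it under delays. The result is a zone containing $u$ and $u'$, and by (F3) it contains $\max(u,u')$. By (F1), $\max(u,u')$ therefore cannot satisfy (2).

*Numbered certificates.* Each matrix $\tau\in\{0,\dots,W\}^{k\times k}$ selects a sequence of transitions to $q_*$, by taking $c=\tau_{ij}$ at stage $(i,j)$. This sequence is executable with $\varepsilon=0$, so (F2) assigns a node to it.

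Let $\tau\ne\tau'$, say $\tau_{ij}>\tau'_{ij}=c$. We define two valuations $u$ and $u'$. In both, $\varepsilon(e_{j'})=W$ for all $j'\ne j$. In $u$ we set $\varepsilon(a_i)=c+1$, and in $u'$ we set $\varepsilon(b_i)=W-c$. All other values of $\varepsilon$ are zero.

By (1), $u$ is reached along $\tau$ and $u'$ is reached along $\tau'$. Their maximum satisfies (2). So the nodes of $\tau$ and $\tau'$ differ, which gives $(W+1)^{k^2}$ nodes.

*Deadline certificates.* For $s\in\{0,\dots,W\}^k$, define $u_s$ by $\varepsilon(a_i)=s_i$, $\varepsilon(b_i)=W-s_i$ and $\varepsilon(e_j)=0$. It is reached along the matrix $\tau_{ij}=s_i$. If $s_i>s'_i$, then $\max(u_s,u_{s'})$ satisfies (2) with $c=s'_i$. So these $(W+1)^k$ valuations are covered by distinct nodes. ∎

*Proof of part 3.* Put $w_j=p^{2^j}$ and $h_j=2w_j$, so that $h_{j+1}=h_jw_j$. For each $0\le j<k$, take four clocks $a_j^0,b_j^0,a_j^1,b_j^1$.

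We first fix a schedule of resets. For the clocks with index $j$, divide time into rounds $r=0,1,\dots$ of length $h_j$, and divide each round into halves $e=0,1$ of length $w_j$. Let $s=r\bmod w_j$. In half $e$ of round $r$, reset $a_j^e$ at offset $s$ and $b_j^e$ at offset $w_j-1-s$ from the start of the half.

For an integer $0\le\theta<h_k$, let $v_\theta$ be the valuation after the resets at time $\theta$. Put
$$q_\theta=\big(\theta\bmod h_0,\ \min\{j\mid\theta<h_j\}\big).$$

We claim that $q_\theta=q_{\theta'}$ and $v_\theta\le v_{\theta'}$ imply $\theta=\theta'$. Let $J$ be the common second component. We show $\theta\equiv\theta'\pmod{h_j}$ by induction on $j\le J$. The first component gives the case $j=0$.

Let $j<J$, so that $\theta,\theta'\ge h_j$. Consider the half that precedes the one containing $\theta$. Its two clocks have not been reset since it ended. Their values are $\Delta-s$ and $\Delta-(w_j-1-s)$, where $s$ belongs to the round of that half and $\Delta$ is the time since its start. Both $\Delta$ and the index $e$ of that half depend only on $\theta\bmod h_j$.

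The same two clocks thus have the values $\Delta-s'$ and $\Delta-(w_j-1-s')$ at time $\theta'$. Now $v_\theta\le v_{\theta'}$ forces $s=s'$. So the round numbers agree modulo $w_j$, and $\theta\equiv\theta'\pmod{h_{j+1}}$. Since $\theta,\theta'<h_J$, the claim follows.

The automaton has the states $q_\theta$, an accepting state $f$, and one more clock $y$. It starts in the state for $\theta=0$. Every transition requires $y=1$ and resets $y$. The transitions are as follows, with $x$ ranging over the scheduled clocks.

- For $\theta<h_k-1$, a transition from $q_\theta$ to $q_{\theta+1}$ requires $\bigwedge_x x\le v_\theta(x)+1$ and performs the resets scheduled at time $\theta+1$.
- For $\theta\neq\theta'$ with $q_\theta=q_{\theta'}$, a transition from $q_\theta$ to $f$ requires $\bigwedge_x x\le\min(v_\theta(x),v_{\theta'}(x))+1$.
- The state $f$ has a loop.

Here $L=1$, so $m=2$. By the claim, the only transition that can be taken from $(q_\theta,v_\theta)$ with $y=0$ is the one of the first kind with index $\theta$. So exactly these $h_k$ configurations are reachable by steps, and the automaton is empty.

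If one node covered two of them, then by (F3) it would cover their minimum, from which $f$ is reachable. This contradicts (F1). Hence there are at least $h_k=2p^{2^k}$ nodes. ∎

### Corollary 2: the worst-case exponents

*Proof.* Theorem 3 gives the upper bound for deadline certificates. For numbered certificates, take the zone graph under maximal-constant extrapolation. It has at most $|Q|(4M+3)^{(n+1)^2}$ nodes. For an empty automaton without Zeno runs it has no accepting cycle [18], so it can be numbered [20, Section 3.4].

For the lower bounds, apply Theorem 5(2) with $k=\lfloor(n-1)/3\rfloor$ and $W=\lfloor M/(6k)\rfloor$. The automaton has at most $n^2\le M$ states, and
$$W+1>M/(2n)\ge\sqrt M/2\ge M^{1/4}.$$
The two lower bounds are therefore at least $M^{k^2/4}$ and $M^{k/4}$. ∎
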